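\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{The Exact Deterministic Trade-off between Subproblems and Projections for Projected Solutions of Strongly Monotone Quasi-equilibrium Problems}
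\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aussel et al.\ (arXiv:2506.22080, 2025) compute projected solutions of strongly monotone quasi-equilibrium problems by alternating between an equilibrium subproblem and a projection onto the feasible set. This paper determines the price of using fewer projections. We assume that the operator of the problem is Lipschitz and that the Nesterov--Scrimali contraction factor $q=1/\cosh\omega$ is less than one, and we allow arbitrary dimension. When the constraint map is available outside the feasible set, with the same Lipschitz constant, we find the exact worst-case error of the best deterministic method for every number of subproblems and of projections. With $k$ subproblems per projection, the optimal factor per projection is $\cosh\frac{(k-1)\omega}{2}\big/\cosh\frac{(k+1)\omega}{2}$. In the same setting, randomized methods have a strictly better linear rate than all deterministic ones for every $k>1$. When subproblems may be posed only at feasible points, no deterministic method improves on the alternation with exact subproblems. As an application, we show that the same trade-off holds for two-player generalized Nash games.
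\end{abstract}

\section{Introduction}

Given a closed convex set $\cD\subseteq\R^n$ and a bifunction $f$, the equilibrium problem $\mathrm{EP}(f,\cD)$ of Blum and Oettli \cite{blum} asks for a point $\bar y\in\cD$ such that
\[
f(\bar y,z)\ge 0,\qquad\forall\,z\in\cD .
\]
In a quasi-equilibrium problem $\mathrm{QEP}(f,\cK)$, the set $\cD$ is replaced by a set $\cK(x)$ that moves with a point $x$ of a closed convex feasible set $\cC$. If the values of $\cK$ leave $\cC$, a classical solution may fail to exist. Following Aussel--Sultana--Vetrivel \cite{asv} and Cotrina--Z\'u\~niga \cite{cotrina}, one then looks for a \emph{projected solution}, that is, a point $\bar x$ which is the projection onto $\cC$ of a solution of $\mathrm{EP}(f,\cK(\bar x))$.

Algorithms for projected solutions were given by Bianchi et al.\ \cite{bianchi}, by Ramazannejad \cite{rama} and by Aussel--Jauny--Sultana--Valecha \cite{ajsv}. The first method of \cite{ajsv} builds on the work of Nesterov--Scrimali \cite{ns}. Suppose that the operator associated with $f$ is $\mu$-strongly monotone and $L$-Lipschitz, and that the projection onto $\cK(x)$ is $\alpha$-Lipschitz in $x$. Then the solution $T(x)$ of $\mathrm{EP}(f,\cK(x))$ is Lipschitz in $x$ with constant $q=\alpha L/\mu$. One assumes $q<1$, and Wachsmuth \cite[Theorem 3.6]{wachsmuth} showed that unique solvability can fail at $q=1$. Algorithm~2 of \cite{ajsv} computes an approximation $y_{j+1}$ of $T(x_j)$ and puts $x_{j+1}=P_\cC(y_{j+1})$. With $\delta=1-q$, its error estimate after $b$ iterations is \cite[Theorem 2]{ajsv}
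\begin{equation}\label{source}
\norm{x_b-\bar x}\le\frac1\delta\exp\Big\{-\frac\delta2\,b\Big\}\norm{y_0-T(x_0)} .
\end{equation}

The projection onto $\cC$ is the operation that distinguishes projected solutions from classical ones. It involves only $\cC$, whereas the subproblem involves only $f$ and $\cK$, and the two need not have comparable costs. In the electricity market of \cite{asv,ajsv}, for instance, the subproblem is a game in two coefficients per producer, while the projection is a constrained fit by bids with any number of pieces. We therefore count the two operations separately, and ask for the best accuracy that can be guaranteed with $a$ subproblems and $b$ projections.

In this paper we answer this question exactly for deterministic methods, in the worst case over all dimensions. Write $q=1/\cosh\omega$ with $\omega>0$, and let
\begin{equation}\label{rho}
\rho_k=\frac{\cosh\frac{(k-1)\omega}{2}}{\cosh\frac{(k+1)\omega}{2}},\qquad k=0,1,2,\dots
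\end{equation}
The first values are $1$, $q$, $q/(2-q)$ and $q/(2-q^2)$, and the limit is $e^{-\omega}$. In (i)--(iii) below, we assume that $\cK$ is defined on all of $\R^n$ and satisfies the Lipschitz condition there.
\begin{itemize}
\item[(i)] Suppose that the initial error, measured as in \eqref{Delta}, is at most $R$, and that the output is the result of the last projection. If $a=kb+l$ with $0\le l<b$, the least worst-case error of a deterministic method is exactly
\[
\frac{R}{\sqrt{1-q^2}}\;\rho_k^{\,b-l}\rho_{k+1}^{\,l}
\]
(Theorem \ref{thm_exact}). The lower bound allows the order of the operations to be chosen adaptively. It is attained by an explicit algorithm that updates two vectors.
\item[(ii)] For $q\ge1/2$ and inexact subproblems, this algorithm satisfies \eqref{source} with $\sqrt\delta$ in place of $\delta$ in the exponent, where $b$ counts projections. Its total work on subproblems has the same order as in \cite{ajsv} (Corollary \ref{cor_complexity}).
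\item[(iii)] For every ratio $a/b>1$, randomized methods achieve a strictly better linear rate than all deterministic methods (Theorem \ref{thm_random}). In particular, the optimal rate $q$ per subproblem is out of reach of a deterministic method that omits any fixed fraction of the projections, although a randomized method can keep it.
\item[(iv)] If subproblems may be posed only at points of $\cC$, then the algorithm of \cite{ajsv}, with exact subproblems, is optimal among deterministic methods, and extra subproblems are of no use (Proposition \ref{prop_feasible}).
\end{itemize}

The two ends of the sequence \eqref{rho} are familiar from other settings. The optimality of the rate $\rho_1=q$ for a single contraction in high dimension is classical; see \cite{sikorski}, and \cite{park} for exact bounds on the residual. The limit $e^{-\omega}$ equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=(1+q)/(1-q)$. This is the rate of Peaceman--Rachford splitting for convex problems with condition number $\kappa$ \cite{giselsson}, and lower bounds of this type are known in distributed optimization \cite{arjevani}. Saving calls to one of two oracles is also the purpose of sliding methods \cite{lan}. The order $\delta^{-1/2}$ in (ii) is thus what this literature leads one to expect.

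The closest earlier work is the randomized method ProxSkip of Mishchenko et al.\ \cite{proxskip}, with the sharper analysis of Condat--Richt\'arik \cite{randprox} and the extension to variational inequalities in \cite{zhang}. We take from ProxSkip our projection step and our measure of the initial error. The randomized form of our algorithm with blocks of length one is ProxSkip itself, so the fact that a randomized method can keep the rate $q$ is due to these authors. Our lower bounds use a shift operator and the resisting oracle of Nemirovsky--Yudin \cite{ny}, and, for randomized methods, random directions as in Woodworth--Srebro \cite{woodworth}. The new ingredients are the step sizes between two projections and a feasible set that is built in response to the times at which the method projects. To our knowledge, neither the exact value in (i) nor the separation in (iii) was known.

Section \ref{sec_basic} fixes the assumptions and the model of computation. Section \ref{sec_algo} presents the algorithm with its convergence analysis, and Section \ref{sec_lower} proves the lower bounds. Generalized Nash games are treated in Section \ref{sec_gnep}.

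\section{Basic Concepts}\label{sec_basic}

Throughout, $\cC\subseteq\R^n$ is non-empty, closed and convex. The projection $P_\cC$ is non-expansive, and if $x=P_\cC(y)$ and $x'=P_\cC(y')$, then
\begin{gather}
x=P_\cC\big(x+\lambda(y-x)\big),\qquad\forall\,\lambda\ge0,\label{ray}\\
\ip{x-x'}{(y-x)-(y'-x')}\ge0.\label{mono}
\end{gather}

\begin{definition}[\cite{cotrina}]
A point $\bar x\in\cC$ is a \emph{projected solution} of $\mathrm{QEP}(f,\cK)$ if $\bar x=P_\cC(\bar y)$ for some solution $\bar y$ of $\mathrm{EP}(f,\cK(\bar x))$.
\end{definition}

We fix constants $0<\mu\le L$ and $0<\alpha<\mu/L$, and use the following assumptions.

\begin{assumption}\label{A1}
For every $y\in\R^n$, the function $f(y,\cdot):\R^n\to\R$ is convex and differentiable, and $f(y,y)=0$. The operator $F(y)=\nabla_2f(y,y)$ is $\mu$-strongly monotone and $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A2}
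The map $\cK:\R^n\rightrightarrows\R^n$ has non-empty closed convex values, and $\norm{P_{\cK(x)}(z)-P_{\cK(x')}(z)}\le\alpha\norm{x-x'}$ for all $x,x',z\in\R^n$.
\end{assumption}

Under \textbf{A}\ref{A1}, the problem $\mathrm{EP}(f,\cK(x))$ is equivalent to the variational inequality for $F$ on $\cK(x)$. Hence it has a unique solution, which we denote by $T(x)$.

\begin{lemma}[{\cite[Theorem 4.1]{ns}}]\label{lem_ns}
Under \textbf{A}\ref{A1} and \textbf{A}\ref{A2}, we have $\norm{T(x)-T(x')}\le q\norm{x-x'}$ for all $x,x'\in\R^n$, where $q=\alpha L/\mu$.
\end{lemma}

Consequently $P_\cC\circ T$ has a unique fixed point $\bar x$, which is the unique projected solution. We write
\[
\bar y=T(\bar x),\qquad \delta=1-q,\qquad s=\sqrt{1-q^2},\qquad \cosh\omega=1/q,
\]
with $\omega>0$, so that $qe^{\pm\omega}=1\pm s$.

\begin{remark}
Our assumptions differ from those of \cite[Theorem 2]{ajsv} in two respects. First, we impose the conditions on $F$ itself, as in \cite{ns}. The Lipschitz-type inequality for $f$ used in \cite{ajsv} is unchanged when $g(z)-g(y)$, with $g$ convex, is added to $f(y,z)$, so it does not by itself bound the Lipschitz constant of $F$. Second, the data are defined on all of $\R^n$. This is natural for a moving set $\cK(x)=\nu(x)+\mathcal M_\circ$ with $\nu$ given by a formula. If $\cK$ is known on a simple closed convex set $\cD\supseteq\cC$, one can use $\cK\circ P_\cD$. The case where $\cK$ is known only on $\cC$ is the subject of Proposition \ref{prop_feasible}.
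\end{remark}

As in \cite{ajsv}, a method starts from a point $y_0\in\R^n$ and its projection $x_0=P_\cC(y_0)$. We measure the initial error by the number $\Delta\ge0$ given by
\begin{equation}\label{Delta}
\Delta^2=s^2\norm{x_0-\bar x}^2+\norm{(y_0-x_0)-(\bar y-\bar x)}^2 .
\end{equation}
If $y_0\in\cC$, the second term is the squared distance from $\bar y$ to $\cC$, which vanishes exactly when $\bar x$ is a classical solution. The next lemma compares $\Delta$ with the quantity in \eqref{source}.

\begin{lemma}\label{lem_Delta}
Under \textbf{A}\ref{A1} and \textbf{A}\ref{A2}, we have $\Delta/s\le\norm{y_0-T(x_0)}/\delta$.
\end{lemma}
\begin{proof}
Put $r=\norm{y_0-T(x_0)}$, $X=x_0-\bar x$ and $Y=y_0-\bar y$. Then $\norm X\le\norm Y\le r+q\norm X$, and so $\norm Y\le r/\delta$. Since $\ip{X}{Y-X}\ge0$ by \eqref{mono},
\[
\Delta^2\le\norm Y^2-q^2\norm X^2\le r\big(\norm Y+q\norm X\big)\le\frac{1+q}{\delta}\,r^2=\frac{s^2r^2}{\delta^2}.\qedhere
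\]
\end{proof}

We now describe the model of computation. Fix $R>0$. An instance $(f,\cK,\cC,y_0)$, in any dimension $n$, is \emph{admissible} if it satisfies \textbf{A}\ref{A1}, \textbf{A}\ref{A2} and $\Delta\le R$.

\begin{definition}
Let $a,b\ge1$ be integers. An \emph{$(a,b)$-method} is given $\mu,L,\alpha,R$, the bifunction $f$ and the points $y_0,x_0$. It learns about $\cK$ and $\cC$ through
\begin{itemize}
\item[-] at most $a$ \emph{subproblem calls}, which submit a point $x$ and return the whole set $\cK(x)$, and hence $T(x)$;
\item[-] at most $b$ \emph{projection calls}, which submit a point $z$ and return $P_\cC(z)$.
\end{itemize}
The type and the point of each call may depend on all earlier answers. The last call is a projection call, and its answer is the output $x^\out$. We denote by $E(a,b)$ the infimum, over deterministic $(a,b)$-methods, of the supremum of $\norm{x^\out-\bar x}$ over admissible instances.
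\end{definition}

The convention on the output is that of \cite{ajsv}. Any other output can be projected onto $\cC$, at the cost of one call and with no increase of the error.

We extend \eqref{rho} to real arguments by putting $\varrho(k+\lambda)=\rho_k^{1-\lambda}\rho_{k+1}^\lambda$ for integers $k\ge0$ and $\lambda\in[0,1]$.

\begin{lemma}\label{lem_rho}
The following assertions hold:
\begin{itemize}
\item[(i)] $\rho_0=1$, $\rho_1=q$, and $\rho_k$ decreases strictly to $e^{-\omega}$;
\item[(ii)] if $k_1,\dots,k_b$ are non-negative integers with sum at most $a$, then $\prod_j\rho_{k_j}\ge\varrho(a/b)^b$, with equality if their sum is $a$ and they differ by at most one;
\item[(iii)] $t\mapsto\varrho(t)^{1/t}$ is strictly increasing on $[1,\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $-\ln\rho_k=g(k)$, where
\begin{equation}\label{g}
g(t)=\int_{(t-1)\omega/2}^{(t+1)\omega/2}\tanh\xi\,d\xi .
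\end{equation}
Here $g(0)=0$, $g'>0$ and $g(t)\to\omega$, which gives (i). For $t>0$ we have $|t-1|<t+1$, and hence
\[
g''(t)=\frac{\omega^2}{4}\Big(\cosh^{-2}\frac{(t+1)\omega}{2}-\cosh^{-2}\frac{(t-1)\omega}{2}\Big)<0 .
\]
The function $-\ln\varrho$ interpolates $g$ linearly between the integers, so it is increasing and concave. Jensen's inequality gives (ii). On each interval $[k,k+1]$ with $k\ge1$, this function is affine, with a positive constant term because $g$ is strictly concave and $g(0)=0$. This gives (iii).
\end{proof}

Both the algorithm and the worst instances come from one sequence. For an integer $k\ge1$, let
\[
c_i=c_i^{(k)}=\cosh\Big(\Big(i-\frac{k+1}{2}\Big)\omega\Big),\qquad i=0,\dots,k+1 .
\]
Then
\begin{equation}\label{c}
c_{i-1}+c_{i+1}=\frac2q\,c_i\quad(1\le i\le k),\qquad c_i=c_{k+1-i},\qquad \frac{c_1}{c_0}=\rho_k .
\end{equation}

\section{An Iterative Algorithm with Fewer Projections}\label{sec_algo}

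The following algorithm solves a block of $k_j$ subproblems before its $j$-th projection. Inside a block, the point $x$ may leave $\cC$, and the difference $y-x$ serves as an estimate of the normal vector $\bar y-\bar x$.

\begin{algorithm}[H]
\caption{Block method for the projected solution of a strongly monotone QEP}\label{algo}
\begin{algorithmic}
\Statex \textbf{Initialization:} Choose block lengths $k_1,\dots,k_b\ge1$ and a tolerance $\eta\ge0$. Put $(x,y)=(x_0,y_0)$.
\Statex \textbf{Iteration:} For $j=1,\dots,b$, perform Steps 1 and 2.
\Statex \textbf{Step 1:} Put $\beta=q/\rho_{k_j}$ and repeat the following $k_j$ times. Find $y^+$ with $\norm{y^+-T(x)}\le\eta\norm{y-T(x)}$, compute
\begin{equation}\label{step1}
x^+=x+\frac{y^+-y}{\beta},\qquad \beta^+=\frac{q^2}{2-\beta},
\end{equation}
and replace $(x,y,\beta)$ by $(x^+,y^+,\beta^+)$.
\Statex \textbf{Step 2:} If $j<b$, compute
\begin{equation}\label{step2}
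\hat x=P_\cC\Big(x+\frac{y-x}{s}\Big),\qquad \hat y=y+(1-s)(\hat x-x),
\end{equation}
and replace $(x,y)$ by $(1-p_j)(x,y)+p_j(\hat x,\hat y)$, where
\begin{equation}\label{p}
p_j=\frac{q/\rho_{k_{j+1}}-q\rho_{k_j}}{q/\rho_{k_{j+1}}-(1-s)} .
\end{equation}
\Statex \textbf{Output:} $x^\out=P_\cC\big(x+s^{-2}(1-q\rho_{k_b})(y-x)\big)$.
\end{algorithmic}
\end{algorithm}

By Lemma \ref{lem_rho}(i), for every $k\ge1$,
\begin{equation}\label{range}
1-s<q\rho_k<1\le q/\rho_k<1+s .
\end{equation}
Hence $0<p_j<1$. In the \emph{randomized form} of Algorithm \ref{algo}, Step 2 replaces $(x,y)$ by $(\hat x,\hat y)$ with probability $p_j$, independently for each $j$. Otherwise it leaves $(x,y)$ unchanged and makes no projection.

For a pair $(x,y)$ we write $X=x-\bar x$, $Y=y-\bar y$ and $U=Y-X$, and similarly for $(x^+,y^+)$ and $(\hat x,\hat y)$. The analysis uses the functions
\begin{align}
V_\beta(x,y)&=s^2\norm X^2+\norm U^2+2(1-\beta)\ip XU\label{V1}\\
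&=\norm Y^2-2\beta\ip XY+(2\beta-q^2)\norm X^2.\label{V2}
\end{align}
They depend affinely on $\beta$. For $|1-\beta|\le s$, they are non-negative and convex in $(x,y)$. The next two lemmas, stated under \textbf{A}\ref{A1} and \textbf{A}\ref{A2}, describe the effect of the two steps.

\begin{lemma}\label{lem_step1}
Let $|1-\beta|\le s$, and let $(x^+,y^+,\beta^+)$ be obtained from $(x,y,\beta)$ by one repetition in Step 1. Then
\[
V_{\beta^+}(x^+,y^+)\le\Big(1+\frac{4\eta}{q}\Big)^2\,\frac{\beta^+}{\beta}\,V_\beta(x,y).
\]
\end{lemma}
\begin{proof}
Put $h=\beta(2-\beta)-q^2=s^2-(1-\beta)^2\in[0,1]$. By \eqref{step1}, the vector $Z=Y-\beta X$ is also equal to $Y^+-\beta X^+$. Completing the square in \eqref{V2}, and using $q^2/\beta^+=2-\beta$, we obtain
\begin{equation}\label{squares}
V_\beta(x,y)=\norm Z^2+h\norm X^2,\qquad
\frac{\beta}{\beta^+}V_{\beta^+}(x^+,y^+)=\norm Z^2+\frac{h}{q^2}\norm{Y^+}^2 .
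\end{equation}
Lemma \ref{lem_ns} gives $\norm{T(x)-\bar y}\le q\norm X$. Since $\beta+q\le3$, it follows that
\[
\norm{Y^+}\le q\norm X+\eta\big(\norm Y+q\norm X\big)\le q\norm X+\eta\big(\norm Z+3\norm X\big).
\]
By \eqref{squares} and the triangle inequality in $\R^2$,
\begin{align*}
\Big(\frac{\beta}{\beta^+}V_{\beta^+}(x^+,y^+)\Big)^{1/2}
&\le V_\beta(x,y)^{1/2}+\frac{\eta\sqrt h}{q}\big(\norm Z+3\norm X\big)\\
&\le\Big(1+\frac{4\eta}{q}\Big)V_\beta(x,y)^{1/2}.\qedhere
\end{align*}
\end{proof}

Thus a subproblem reduces the error, but it also lowers $\beta$. The role of a projection is to raise $\beta$ again at no loss.

\begin{lemma}\label{lem_step2}
Let $|1-\beta'|\le s$, $p\in[0,1]$ and $\beta=(1-p)\beta'+p(1-s)$. If $(\hat x,\hat y)$ is given by \eqref{step2}, then
\[
(1-p)V_{\beta'}(x,y)+pV_{\beta'}(\hat x,\hat y)\le V_\beta(x,y).
\]
\end{lemma}
\begin{proof}
We have $\hat y-\hat x=s\big(x+(y-x)/s-\hat x\big)$. Hence $\hat x=P_\cC(\hat y)$ by \eqref{ray}, and $\ip{\hat X}{\hat U}\ge0$ by \eqref{mono}. The same identity shows that $s\hat X+\hat U=sX+U$. As $\beta'\ge1-s$, formula \eqref{V1} yields
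\[
V_{\beta'}(\hat x,\hat y)\le V_{1-s}(\hat x,\hat y)=\norm{s\hat X+\hat U}^2=V_{1-s}(x,y).
\]
It remains to note that $(1-p)V_{\beta'}+pV_{1-s}=V_\beta$.
\end{proof}

\begin{theorem}\label{thm_upper}
Suppose that \textbf{A}\ref{A1} and \textbf{A}\ref{A2} hold, and let $a=k_1+\dots+k_b$. Then Algorithm \ref{algo} uses $a$ subproblems and $b$ projections, and
\begin{equation}\label{upper}
\norm{x^\out-\bar x}\le\frac\Delta s\Big(1+\frac{4\eta}{q}\Big)^a\prod_{j=1}^b\rho_{k_j}.
\end{equation}
For the randomized form, the same bound holds for $\big(\mathbb E\norm{x^\out-\bar x}^2\big)^{1/2}$.
\end{theorem}
\begin{proof}
At the start, $\ip XU\ge0$ by \eqref{mono}, and $q/\rho_{k_1}\ge1$. Hence
\[
V_{q/\rho_{k_1}}(x_0,y_0)\le V_1(x_0,y_0)=\Delta^2 .
\]

Consider a block of length $k$, and put $\beta_i=qc_{i-1}/c_i$ for $1\le i\le k+1$. By \eqref{c},
\[
\beta_1=q/\rho_k,\qquad \beta_{i+1}=\frac{q^2}{2-\beta_i},\qquad \beta_{k+1}=q\rho_k ,
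\]
so these are the values that $\beta$ takes in Step 1. Since $\ln\cosh$ is $1$-Lipschitz, they lie between $qe^{-\omega}=1-s$ and $qe^{\omega}=1+s$. We apply Lemma \ref{lem_step1} $k$ times and use $\beta_{k+1}/\beta_1=\rho_k^2$. It follows that $V_{q\rho_k}$ at the end of the block is at most $(1+4\eta/q)^{2k}\rho_k^2$ times $V_{q/\rho_k}$ at its beginning.

For Step 2, we apply Lemma \ref{lem_step2} with $\beta'=q/\rho_{k_{j+1}}$ and $p=p_j$. By \eqref{p}, the corresponding $\beta$ is $q\rho_{k_j}$. Since $V_{\beta'}$ is convex, its value after Step 2 is at most the value of $V_\beta$ before Step 2. In the randomized form, the lemma gives the same inequality for the conditional expectation.

Therefore, with $\beta=q\rho_{k_b}$, the final value of $V_\beta(x,y)$, or its expectation, is at most $s^2$ times the square of the right-hand side of \eqref{upper}. Put $\lambda=(1-\beta)/s$, which lies in $(0,1)$ by \eqref{range}. By \eqref{ray}, $\bar x=P_\cC\big(\bar x+\frac\lambda s(\bar y-\bar x)\big)$. As $P_\cC$ is non-expansive,
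\[
s^2\norm{x^\out-\bar x}^2\le\norm{sX+\lambda U}^2=V_\beta(x,y)-(1-\lambda^2)\norm U^2\le V_\beta(x,y).\qedhere
\]
\end{proof}

The point $y^+$ in Step 1 can be found by the inner method used in \cite{ajsv}, applied to the bifunction $\ip{F(y)}{z-y}$ on $\cK(x)$ and started at $P_{\cK(x)}(y)$. With $\gamma=L/\mu$, it reduces the distance to $T(x)$ by the factor $5\gamma\exp\{-N/(2\gamma+2)\}$ in $N$ iterations (see \cite[Theorem 4.3]{ns} and \cite[Proposition 1]{ajsv}). This leads to the following estimate.

\begin{corollary}\label{cor_complexity}
Suppose that \textbf{A}\ref{A1} and \textbf{A}\ref{A2} hold with $q\ge1/2$. Run Algorithm \ref{algo} with $\eta=\delta/48$ and with all block lengths equal to $k=1+\lceil\sqrt{2/\delta}\,\rceil$. Then
\[
\norm{x^\out-\bar x}\le\frac1\delta\exp\Big\{-\frac{\sqrt\delta}{2}\,b\Big\}\norm{y_0-T(x_0)} .
\]
The algorithm makes $b$ projections onto $\cC$ and solves at most $3b/\sqrt\delta$ subproblems, each by $\lceil2(\gamma+1)\ln(240\gamma/\delta)\rceil$ inner iterations.
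\end{corollary}
\begin{proof}
From $\cosh\omega\le e^{\omega^2/2}$ we get $\omega^2\ge2\ln(1/q)\ge2\delta$. Thus $(k-1)\omega/2\ge1$, and \eqref{g} gives $-\ln\rho_k\ge\omega\tanh1\ge\sqrt\delta$. Since $\delta\le1/2$, we have $k\le3/\sqrt\delta$ and $4k\eta/q\le\sqrt\delta/2$. Now apply Theorem \ref{thm_upper} and Lemma \ref{lem_Delta}.
\end{proof}

To reach accuracy $\varepsilon$, put $\Lambda=\ln\big(\norm{y_0-T(x_0)}/(\delta\varepsilon)\big)$. The estimate \eqref{source} asks for about $2\Lambda/\delta$ projections and as many subproblems. Corollary \ref{cor_complexity} asks for about $2\Lambda/\sqrt\delta$ projections and at most about $6\Lambda/\delta$ subproblems.

\section{Lower Bounds for Projected Solutions}\label{sec_lower}

We first show that, for all admitted values of $\mu$, $L$ and $\alpha$, every $q$-Lipschitz map comes from a problem with a moving set. Put $\sigma=\sqrt{L^2-\mu^2}$. On $\R^{2d}=\R^d\times\R^d$, let $f(y,z)=\ip{F(y)}{z-y}$, where
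\begin{equation}\label{F}
F(y_1,y_2)=(\mu y_1-\sigma y_2,\ \sigma y_1+\mu y_2).
\end{equation}
This bifunction satisfies \textbf{A}\ref{A1}. Let $J:\R^d\to\R^{2d}$ be the linear isometry $Jv=(\mu v,-\sigma v)/L$.

\begin{lemma}\label{lem_realize}
If $S:\R^d\to\R^d$ is $q$-Lipschitz, then $\cK(x)=\big\{\frac\mu LS(J^\top x)\big\}\times\R^d$ satisfies \textbf{A}\ref{A2}, and $T(x)=JS(J^\top x)$.
\end{lemma}
\begin{proof}
We have $P_{\cK(x)}(z_1,z_2)=\big(\frac\mu LS(J^\top x),z_2\big)$, which is $\alpha$-Lipschitz in $x$. For $v=S(J^\top x)$, the point $Jv$ lies in $\cK(x)$, and $F(Jv)=(Lv,0)$ is orthogonal to $\{0\}\times\R^d$. Hence $T(x)=Jv$.
\end{proof}

Given also a closed convex set $\cC_0\subseteq\R^d$ containing $0$, we take $\cC=J\cC_0$ and $y_0=x_0=0$. Then $P_\cC=JP_{\cC_0}J^\top$. A subproblem call reveals one value of $S$, a projection call reveals one value of $P_{\cC_0}$, and $f$ reveals nothing. We may therefore work with pairs $(S,\cC_0)$ in $\R^d$. In this section $\bar x$ denotes the fixed point of $P_{\cC_0}\circ S$, and $\bar y=S(\bar x)$.

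Such a pair is admissible whenever
\begin{equation}\label{norm}
\cC_0\text{ is a linear subspace and }\norm{S(x)}^2=R^2+q^2\norm x^2\text{ for all }x\in\cC_0 .
\end{equation}
Indeed, $\bar y-\bar x$ is then orthogonal to $\bar x$, so that $\Delta^2=\norm{\bar y}^2-q^2\norm{\bar x}^2=R^2$.

\subsection{Deterministic Methods}

Let $k_1,\dots,k_b\ge0$ be integers, and put
\[
m_j=k_1+\dots+k_j,\qquad m=m_b,\qquad R_j=R\rho_{k_1}\cdots\rho_{k_j},
\]
with $m_0=0$ and $R_0=R$. Let $e_1,\dots,e_{m+2}$ be orthonormal vectors. We call $e_{m_{j-1}+1},\dots,e_{m_j}$ the $j$-th block, and we define
\[
v_j=\sum_{i=1}^{k_j}\frac{c_i^{(k_j)}}{c_0^{(k_j)}}\,e_{m_{j-1}+i},\qquad w=se_{m+1}+qe_{m+2},
\]
where $v_j=0$ if $k_j=0$. Consider the pair
\begin{equation}\label{hard}
\begin{aligned}
S(x)&=Re_1+q\sum_{i=1}^m\ip x{e_i}e_{i+1}+q\ip xw e_{m+2},\\
\cC_0&=\Span\{v_1,\dots,v_b,w\}.
\end{aligned}
\end{equation}

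\begin{lemma}\label{lem_hard}
The pair \eqref{hard} is admissible, and its solution is
\begin{equation}\label{solution}
\bar x=\frac1q\sum_{j=1}^bR_{j-1}v_j+\frac{R_b}{s}\,w .
\end{equation}
\end{lemma}
\begin{proof}
The linear part of $S$ sends the orthonormal family $e_1,\dots,e_m,w$ to $qe_2,\dots,qe_{m+2}$, and it vanishes on the orthogonal complement of this family. Hence $S$ is $q$-Lipschitz and \eqref{norm} holds.

Let $x\in\cC_0$ be the right-hand side of \eqref{solution}. We must show that $S(x)-x$ is orthogonal to $\cC_0$. Consider a block with $k=k_j\ge1$. The coordinates of $x$ in this block are $R_{j-1}c_i/(qc_0)$ for $1\le i\le k$, and by \eqref{c} the last one is $R_j/q$. Since $\rho_0=1$, the first coordinate of $S(x)$ in the block is therefore $R_{j-1}$, whether it comes from the preceding non-empty block or from the term $Re_1$. So the coordinates of $S(x)$ in the block are $R_{j-1}c_{i-1}/c_0$, and those of $S(x)-x$ are
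\[
\frac{R_{j-1}}{c_0}\Big(c_{i-1}-\frac{c_i}{q}\Big)=\frac{R_{j-1}}{2c_0}\,(c_{i-1}-c_{i+1}),\qquad 1\le i\le k .
\]
As $\sum_{i=1}^kc_i(c_{i-1}-c_{i+1})=c_0c_1-c_kc_{k+1}=0$, the vector $S(x)-x$ is orthogonal to $v_j$. Finally, the component of $S(x)$ in $\Span\{e_{m+1},e_{m+2}\}$ is $R_be_{m+1}+(qR_b/s)e_{m+2}=(R_b/s)w$, which equals that of $x$. Hence $S(x)-x$ is orthogonal to $w$ as well.
\end{proof}

The map $S$ in \eqref{hard} does not depend on how $e_1,\dots,e_m$ are divided into blocks. An adversary can therefore close a block at the moment when the method asks for a projection. This gives our main result.

\begin{theorem}\label{thm_exact}
For all $0<\mu\le L$, $0<\alpha<\mu/L$, $R>0$ and all integers $a,b\ge1$,
\[
E(a,b)=\frac Rs\,\varrho\Big(\frac ab\Big)^b .
\]
This value is attained by Algorithm \ref{algo} with $\eta=0$ and $\min\{a,b\}$ blocks, whose lengths have sum $a$ and differ by at most one. The lower bound holds already in dimension $4a+2b+4$, with $F$ linear, $\cK$ an affinely moving affine subspace and $\cC$ a linear subspace.
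\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm_upper} and Lemma \ref{lem_rho}(ii), since $\rho_0=1$.

For the lower bound, let $d=2a+b+2$ and fix a deterministic $(a,b)$-method. Call a unit vector of $\R^d$ \emph{fresh} if it is orthogonal to all vectors $e_i$ chosen so far and to all points submitted so far, including the current one. We answer the calls as follows.
\begin{itemize}
\item[-] If the $t$-th subproblem call submits $x$, we choose a fresh vector $e_t$ and return $Re_1+q\sum_{i<t}\ip x{e_i}e_{i+1}$.
\item[-] If the $j$-th projection call submits $z$, we let $k_j$ be the number of subproblem calls made since the previous projection call, or since the start if $j=1$. This determines $v_j$. We return the projection of $z$ onto $\Span\{v_1,\dots,v_j\}$.
\end{itemize}
When the method stops, we put $k_j=0$ for the unused indices $j\le b$, and we choose two more fresh vectors $e_{m+1}$ and $e_{m+2}$. Each fresh vector has to be orthogonal to at most $2a+b+1$ vectors, so all these choices are possible.

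We claim that all answers agree with the pair \eqref{hard}. The point of the $t$-th subproblem call is orthogonal to $e_i$ for every $i\ge t$, and hence to $w$. So the answer was $S(x)$. The point of the $j$-th projection call is orthogonal to $v_{j+1},\dots,v_b$ and $w$. Since $v_1,\dots,v_b,w$ are mutually orthogonal, the answer was $P_{\cC_0}(z)$.

Thus, on the admissible pair \eqref{hard}, the method returns a point of $\Span\{v_1,\dots,v_b\}$. By Lemmas \ref{lem_hard} and \ref{lem_rho}(ii),
\[
\norm{x^\out-\bar x}\ge\ip{\bar x}{w}=\frac Rs\prod_{j=1}^b\rho_{k_j}\ge\frac Rs\,\varrho\Big(\frac ab\Big)^b.\qedhere
\]
\end{proof}

\begin{example}
Let $q=4/5$, so that $s=3/5$ and $e^\omega=2$. Then $\rho_k=(2^k+2)/(2^{k+1}+1)$. One, two and three subproblems per projection give the factors $4/5$, $2/3$ and $10/17$, and no number of subproblems gives less than $1/2$. Take $R=1$, $b=1$ and $k_1=2$ in \eqref{hard}. The solution is $\bar x=\frac56(e_1+e_2)+\frac{10}{9}w$. Algorithm \ref{algo} uses $\beta=6/5$ and then $\beta=4/5$, and it returns $\frac56(e_1+e_2)$. Its error is $10/9=\rho_2/s$.
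\end{example}

\begin{remark}
The choice of $\Delta$ as the initial error affects only the constant factor. The pairs \eqref{hard} satisfy $\norm{y_0-T(x_0)}=R$. Hence, if the class is defined by $\norm{y_0-T(x_0)}\le R$, as \eqref{source} suggests, then by Lemma \ref{lem_Delta} the optimal error lies between $(R/s)\varrho(a/b)^b$ and $(R/\delta)\varrho(a/b)^b$.
\end{remark}

\begin{remark}
Let $\delta\to0$, so that $\omega\sim\sqrt{2\delta}$, and let $k\omega/2\to\tau\in(0,\infty)$. By \eqref{g}, $-\ln\rho_k\sim\omega\tanh\tau$. With $k$ subproblems per projection, each reduction of the optimal error by the factor $e$ thus costs asymptotically
\[
\frac{\tau\coth\tau}{\delta}\ \text{ subproblems}\qquad\text{and}\qquad\frac{\coth\tau}{\sqrt{2\delta}}\ \text{ projections}.
\]
The separate optima $1/\delta$ and $1/\sqrt{2\delta}$ cannot be reached together. The most even choice, $\tau=1$, exceeds both by the factor $\coth1\approx1.31$.
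\end{remark}

\subsection{Methods that Stay in the Feasible Set}

We call a method \emph{feasible} if, on every admissible instance, all its subproblem calls submit points of $\cC$. These are the methods that make sense when $\cK$ is defined only on $\cC$, as in \cite{ajsv}.

\begin{proposition}\label{prop_feasible}
The least worst-case error of a feasible deterministic $(a,b)$-method is $(R/s)\,q^{\min\{a,b\}}$. It is attained by the iteration $x_{j+1}=P_\cC(T(x_j))$.
\end{proposition}
\begin{proof}
The upper bound follows from Lemma \ref{lem_ns} and $\norm{x_0-\bar x}\le R/s$.

For the lower bound, we work in $\R^{2a+b+2}$ and keep a counter $m$, initially $0$. Put
\[
H_m=\Span\{e_1,\dots,e_m\},\qquad S_m(x)=Re_1+q\sum_{i\le m}\ip x{e_i}e_{i+1}.
\]
At a subproblem call, we choose a fresh vector $e_{m+1}$ unless it is already chosen, and we answer with $S_m$. At a projection call, we first increase $m$ by one if $e_{m+1}$ is already chosen, and then answer with $P_{H_m}$.

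We show by induction that every subproblem call submits a point of the current space $H_m$. If this holds for the earlier calls, then all answers so far agree with the pair $(S_m,H_m)$, where $e_{m+1}$ is any fresh vector if it is not yet chosen. For subproblem calls this follows from the induction hypothesis, and for projection calls from freshness. The pair $(S_m,H_m)$ is admissible by \eqref{norm}. Since the method is feasible, its next call, if it is a subproblem call, submits a point of $H_m$.

After the last call, we have $m\le\min\{a,b\}$, and $e_{m+1}$ is not yet chosen. Choose fresh vectors $e_{m+1}$ and $e_{m+2}$. For the same two reasons, all answers agree with the pair \eqref{hard} that has $m$ blocks of length one. The output lies in $H_m$, so by Lemma \ref{lem_hard} its error is at least $Rq^m/s$.
\end{proof}

\subsection{Randomized Methods}

A randomized method may also use random choices, and the instance is fixed before these are made. Let $E^\ran(a,b)$ be the infimum of all $\varepsilon$ for which some randomized $(a,b)$-method satisfies $\norm{x^\out-\bar x}\le\varepsilon$ with probability at least $1/2$ on every admissible instance. The bounds $a$ and $b$ must be respected in every run. For $t\ge1$, put
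\[
\varrho^\ran(t)=\limsup_{b\to\infty}E^\ran(\lfloor tb\rfloor,b)^{1/b}.
\]
By Theorem \ref{thm_exact}, the corresponding limit for deterministic methods is $\varrho(t)$.

\begin{theorem}\label{thm_random}
For all $0<\mu\le L$, $0<\alpha<\mu/L$ and every $t>1$,
\[
\max\{q^t,e^{-\omega}\}\le\varrho^\ran(t)<\varrho(t).
\]
If $1<t\le1/s$, then $\varrho^\ran(t)=q^t$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let $\bar p<1$ be the largest value of \eqref{p} for block lengths in $\{1,\dots,\lceil t\rceil\}$, and fix $\lambda$ with $1<\lambda<\min\{t,1/\bar p\}$. Put $a=\lfloor tb\rfloor$ and $b'=\lfloor\lambda b\rfloor$. We run the randomized form of Algorithm \ref{algo} with $\eta=0$ and $b'$ blocks, whose lengths have sum $a$ and differ by at most one. Since $b\le b'\le a$, these lengths lie in $\{1,\dots,\lceil t\rceil\}$.

The random choices can be made in advance. If they would lead to more than $b$ projections, we return $P_\cC(x_0)$ instead. As $\bar p\lambda<1$, Chebyshev's inequality shows that the probability of this event tends to $0$ as $b\to\infty$. By Theorem \ref{thm_upper} and Markov's inequality, the error of the unrestricted run exceeds $2(R/s)\varrho(a/b')^{b'}$ with probability at most $1/4$. Hence, by Lemma \ref{lem_rho}(iii),
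\[
\varrho^\ran(t)\le\varrho(t/\lambda)^\lambda<\varrho(t).
\]
If $t<1/s$, we use $a$ blocks of length one. Then $p_j=s$ and $st<1$, so the same argument gives $\varrho^\ran(t)\le q^t$. This bound extends to $t=1/s$ because $\varrho^\ran$ is non-increasing.

\emph{Lower bounds.} Put $r=\delta R/s$. It suffices to prove that
\begin{equation}\label{ranlower}
E^\ran(a,b)\ge\max\Big\{rq^a,\ \frac{r\sinh\omega}{q\sinh((b+2)\omega)}\Big\}.
\end{equation}
Let $\cB\subset\R^d$ be the closed ball of radius $r/\delta$ about $0$, and let $e_1,\dots,e_N$ be a uniformly random orthonormal family. For $\zeta\ge0$, put
\[
\psi(\xi)=\operatorname{sign}(\xi)\max\{|\xi|-\zeta,0\},\qquad\psi_i(x)=\psi\big(\ip{P_\cB(x)}{e_i}\big).
\]
We use two pairs.
\begin{itemize}
\item[(I)] $N=a+1$, $\cC_0=\cB$ and $S(x)=re_1+q\sum_{i=1}^a\psi_i(x)e_{i+1}$.
\item[(II)] $N=2b+2$, and
\begin{align*}
\cC_0&=\big\{x\in\cB:\ |\ip x{e_{2j-1}-e_{2j}}|\le2\zeta\text{ for }1\le j\le b+1\big\},\\
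S(x)&=re_1+q\sum_{j=1}^b\big(\psi_{2j}(x)e_{2j+1}+\psi_{2j+1}(x)e_{2j}\big).
\end{align*}
\end{itemize}
In both cases $S$ is $q$-Lipschitz and $\norm{S(0)}=r$, so the pair is admissible by Lemma \ref{lem_Delta}. Its solution $\bar x_\zeta$ lies in the span of the $e_i$, and its coordinates depend neither on $d$ nor on the family. As $\zeta\downarrow0$, the maps $S$ converge and the sets $\cC_0$ decrease to those for $\zeta=0$. So the $q$-contractions $P_{\cC_0}\circ S$ converge pointwise, and $\bar x_\zeta\to\bar x_0$.

For $\zeta=0$, the ball may be ignored, because the fixed point obtained with $\R^d$ in place of $\cB$ has norm at most $r/\delta$. In case (I), this gives $\ip{\bar x_0}{e_N}=rq^a$. In case (II), $\bar x_0=\sum_{j=1}^{b+1}\chi_j(e_{2j-1}+e_{2j})$, where $\chi_j=\frac q2(\chi_{j-1}+\chi_{j+1})$ with $\chi_0=r/q$ and $\chi_{b+2}=0$. Thus
\[
\chi_j=\frac{r\sinh((b+2-j)\omega)}{q\sinh((b+2)\omega)},
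\]
and $\ip{\bar x_0}{e_N}=\chi_{b+1}$ is the second term in \eqref{ranlower}.

Now fix $\zeta>0$ and a randomized $(a,b)$-method, and run it with the following truncated answers. In case (I), the $l$-th subproblem call is answered using only the terms $i<l$, and projections are exact. In case (II), when $l$ projection calls have been made, subproblem calls are answered using only the terms $j\le l$, and the next projection call is answered using only the constraints $j\le l+1$. In both cases $e_N$ is never used.

To each call of this run, attach a point $z\in\cB$. It is $P_\cB(x)$ for a subproblem call at $x$, and it is the answer for a projection call. Consider the event that $|\ip z{e_i}|\le\zeta$ for every such $z$ and every $i$ such that $z$ was produced before any of $e_i,\dots,e_N$ was used. On this event all omitted terms vanish and all omitted constraints hold. So the truncated answers are the true ones, and moreover $|\ip{x^\out}{e_N}|\le\zeta$.

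Given $e_1,\dots,e_{i-1}$ and the random choices of the method, the points $z$ to be tested against $e_i$ are determined, while $e_i$ is uniform on the unit sphere of a subspace of dimension greater than $d-N$. By Chebyshev's inequality, the event fails with probability at most
\[
\frac{(a+b)N(r/\delta)^2}{\zeta^2(d-N)},
\]
which is less than $1/2$ for large $d$. Hence, for some fixed family, the error is at least $\ip{\bar x_\zeta}{e_N}-\zeta$ with probability greater than $1/2$. Letting $\zeta\downarrow0$ proves \eqref{ranlower}.
\end{proof}

For example, let $q\ge\sqrt3/2$ and allow two subproblems per projection. The optimal factor per projection is then $q/(2-q)$ for deterministic methods and $q^2$ for randomized ones.

\section{Application to Generalized Nash Equilibrium Problems}\label{sec_gnep}

Consider a game in which player $i$ has a closed convex set $C_i\subseteq\R^{n_i}$, a constraint map $K_i:\R^n\rightrightarrows\R^{n_i}$ with non-empty closed convex values, and a differentiable payoff $\theta_i$ that is concave in the player's own variable. A projected solution of the game is a point $\bar x$ which is the projection onto $\cC=\prod_iC_i$ of a Nash equilibrium for the strategy sets $K_i(\bar x)$. By the first-order optimality conditions, these points are the projected solutions of $\mathrm{QEP}(f,\cK)$, where
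\[
\cK=\prod_iK_i,\qquad f(y,z)=\sum_i\ip{-\nabla_{y_i}\theta_i(y)}{z_i-y_i}
\]
(see \cite[Lemma 4.1]{asv}). Theorem \ref{thm_upper} therefore applies to every game for which $f$ and $\cK$ satisfy \textbf{A}\ref{A1} and \textbf{A}\ref{A2}. The product structure of a game allows no further gain.

\begin{corollary}
The value of $E(a,b)$ in Theorem \ref{thm_exact} is unchanged if the admissible instances are restricted to two-player games with quadratic payoffs.
\end{corollary}
\begin{proof}
Only the lower bound needs proof. The operator \eqref{F} comes from the payoffs
\[
\theta_1(y)=-\frac\mu2\norm{y_1}^2+\sigma\ip{y_1}{y_2},\qquad
\theta_2(y)=-\frac\mu2\norm{y_2}^2-\sigma\ip{y_1}{y_2},
\]
and the map $\cK$ of Lemma \ref{lem_realize} is a product. For the pair \eqref{hard}, take $\cC=\cC_0\times\cC_0$ in place of $J\cC_0$. Since $P_{\cC_0}$ is linear, $P_\cC J=JP_{\cC_0}$. Hence the projected solution is still $J\bar x$, with $\bar x$ given by \eqref{solution}, and $\Delta=R$.

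A projection call now submits two points of $\R^d$. We take $d=2a+2b+2$ and repeat the proof of Theorem \ref{thm_exact}, projecting both points onto $\Span\{v_1,\dots,v_j\}$ and counting both as submitted. Both halves of the output are orthogonal to $w$. So the error is at least $\ip{J\bar x}{Jw}=R_b/s\ge(R/s)\varrho(a/b)^b$.
\end{proof}

\section{Conclusion}

Under \textbf{A}\ref{A1} and \textbf{A}\ref{A2}, we have determined how far a deterministic method can improve on the alternation of subproblems and projections in \cite{ajsv}. If subproblems are posed only at feasible points, the alternation with exact subproblems is optimal. Otherwise the number of projections can be reduced from order $\delta^{-1}$ to order $\delta^{-1/2}$, and the numbers $\rho_k$ give the exact price in subproblems. Randomization lowers this price at every ratio greater than one, but it does not change either order. The lower bounds use a dimension that grows with the number of calls, and they count each subproblem as one operation. For $t>1/s$, we have only the two bounds of Theorem \ref{thm_random} on the randomized rate, and its exact value remains open.

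\end{document}
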